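\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{{\cal H}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\sq}{{\rm sq}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\sd}{{\rm sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Bounding the generalization error of bagged empirical risk minimizers:
the price of dropping the dimensionality and the margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koltchinskii, Panchenko and Lozano bounded the generalization error of a convex
combination of classifiers through its margins and its approximate dimension.
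We determine when both quantities can be dropped for bagging, assuming the
ordinary bootstrap and a base learner that minimizes the training error over a
class $\HH$ of binary classifiers. The answer is given by the statistical query
dimension $D$ of $\HH$, which can be exponential in the VC-dimension. For every
distribution and every number of votes, the training and generalization errors
on $n$ examples differ by $\eps$ or more with probability at most
${\rm poly}(D/\eps)\,n^{-1/2}$. Conversely, if $n$ is large but below a fixed
power of $D$, then $\HH$ has a subclass over which bagging, with enough votes,
fits purely random labels without error. For decision stumps in high dimension
the subclass can be the whole class. Further examples show that the order
$n^{-1/2}$ of the probability is optimal, and that the accuracy we require of the
base learner is optimal in $n$ up to a factor $\sqrt{\log n}$.
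\end{abstract}

\noindent{\it AMS subject classification}: primary 62H30, secondary 62G09, 68Q32\\
{\it Keywords and phrases}: generalization error, bagging, margin, statistical
query dimension, anti-concentration, lower bounds

\section{Introduction}

Suppose that a learning algorithm receives $n$ independent copies
$Z_i=(X_i,Y_i)$ of a random pair $(X,Y)$ with values in $S\times\{-1,1\}$.
Write $P$ for the law of this pair and $P_n$ for the empirical measure. A real
function $f$ on $S$ has {\it generalization error} $P\{yf(x)\le0\}$ and
{\it training error} $P_n\{yf(x)\le 0\}$. We are interested in the difference
$$
\gap(f):=P\{yf(x)\le 0\}-P_n\{yf(x)\le 0\}.
$$

On a VC-class $\HH$ of functions with values $\pm1$, the gap tends to zero
uniformly. On its convex hull it need not, since combinations of thresholds on
the line already reproduce any labeling of distinct points. Schapire, Freund,
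Bartlett and Lee \cite{SFBL} restored uniform bounds by counting every example
with a small margin $yf(x)$ as a training mistake. Koltchinskii, Panchenko and
Lozano \cite{KPL} brought in a second quantity, the approximate dimension
$d(f;\Delta)$, which is the number of terms that carry all but $\Delta$ of the
weight of $f$. In the form given in \cite{KP05}, their result says that with
probability at least $1-e^{-t}$, for all $f\in{\rm conv}(\HH)$,
\begin{equation}\label{kpl}
P\{yf\le0\}\le K\inf_{\delta,\Delta}\Bigl[P_n\{yf\le\delta\}
+\frac{d(f;\Delta)}{n}\log\frac n\delta
+\Bigl(\frac\Delta\delta\Bigr)^{\frac{2\alpha}{2+\alpha}}n^{-\frac2{2+\alpha}}
+\frac tn\Bigr],
\end{equation}
where $K$ and $\alpha\in(0,2)$ depend on $\HH$. They tested the bound on
boosting and on bagging \cite{Breiman}. Behind it was their conjecture, prompted
by experiments with boosting, that the classifiers an algorithm really produces
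are much simpler than the worst member of the convex hull.

Bounds for the whole convex hull are now well understood. Other measures of
sparsity and clustering were treated in \cite{KP05}. Lower bounds were proved by
Gr{\o}nlund et al.\ \cite{GKLMN}. Tight upper bounds were found by Larsen and
Schalburg \cite{LS} for finite classes and by H{\o}gsgaard \cite{Hog} for
VC-classes in the zero-error case; see also da Cunha, Larsen and Zou \cite{CLZ}.
All these bounds involve the margins, as they must. A substantial further
improvement of (\ref{kpl}) has to use the algorithm.

For bagging, Larsen \cite{Larsen} obtained the optimal error rate when some
function in $\HH$ makes no mistakes. Without this assumption, the difficulty
lies in votes that are nearly tied. B\"uhlmann and Yu \cite{BY} computed the
limit of the vote share in specific models. Soloff, Barber and Willett
\cite{SBW,SBW2} proved that vote shares are always stable. They pointed out that
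the winning label need not be, and turned to set-valued predictions. In a similar
way, the averaged classifiers of Freund, Mansour and Schapire \cite{FMS} abstain
near ties. To our knowledge, it was not known whether the gap of a bagged
empirical risk minimizer over a VC-class tends to zero uniformly in $P$ and in
the number of votes.

We show that it does. For this algorithm, the margins, the dimension and the
factor $K$ can thus all be removed from (\ref{kpl}). We also show that the
removal has two unavoidable costs. First, the exponential confidence in
(\ref{kpl}) gives way to a failure probability of order $n^{-1/2}$. Second, the
sample size must exceed a power of the {\it statistical query dimension}, which
counts nearly orthogonal functions in $\HH$. If the guarantee is to cover the
subclasses of $\HH$ as well, this dimension determines the necessary sample size
up to a polynomial, for every $\HH$. In the worst case that size is exponential
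in the VC-dimension.

Section 2 contains the statements. The upper bound and the general lower bound
are proved in Section 3. Section 4 analyzes two base learners on a toy problem
and lists what remains open.

\section{Bagging without margins: main results}

Throughout, $\HH$ is a nonempty class of functions $S\to\{-1,1\}$, and the
usual measurability conditions are assumed. A {\it base learner with tolerance}
$\tau\ge0$ is a rule, possibly randomized, that maps any sequence of $n$ examples
to a function in $\HH$ making at most $\tau n$ more mistakes on that sequence
than the best function in $\HH$. It is {\it exact} if $\tau=0$. Ties may be
broken in any way.

A bootstrap sample consists of $n$ uniform draws with replacement from
$Z_1,\dots,Z_n$. Independent runs of the base learner on independent bootstrap
samples give $h_1,h_2,\dots$, and we put
$$
f_T:=\frac1T\sum_{t=1}^T h_t,\qquad f_\infty:=\E^*h_1 .
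$$
Here $\E^*$ and $\PP^*$ are conditional on the data, while $\E$ and $\PP$ include
all the randomness. The letters $A,C,c$ denote positive numerical constants,
which may differ from one occurrence to another.

The {\it statistical query dimension} $\sq(\HH)$ is the supremum of the integers
$N$ for which there are $g_1,\dots,g_N\in\HH$ and a probability measure $Q$ on
$S$ with
\begin{equation}\label{orth}
|Q(g_jg_k)|\le 1/N\qquad\text{for all }j\ne k .
\end{equation}
The notion is due to Blum et al.\ \cite{BFJKMR}; we use the normalization of
\cite{Sherstov}. If $V$ is the VC-dimension of $\HH$, then
\begin{equation}\label{vc}
V/2\le\sq(\HH)\le e(V+1)(8e)^V .
\end{equation}
Both inequalities are known. The first follows by placing a Hadamard matrix on a
shattered set. The second is Haussler's packing bound \cite{Haussler}, since two
functions as in (\ref{orth}) disagree with probability at least $1/4$.

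\begin{theorem}\label{upper}
There is a numerical constant $A$ with the following property. Let
$D=\sq(\HH)<\infty$ and $\eps\in(0,1)$, and let the base learner have tolerance
\begin{equation}\label{tol}
\tau\le\frac{\eps^3}{AD^{12}\sqrt n}.
\end{equation}
Then for every distribution $P$ and every $T\in\{1,2,\dots,\infty\}$
$$
\PP\bigl\{|\gap(f_T)|\ge\eps\bigr\}\le\frac{AD^{27}}{\eps^6\sqrt n}.
$$
\end{theorem}

The reason is that the empirical margins of bagging rarely accumulate near zero.
For $\delta\ge0$ put
$$
M(\delta):=P_n\{|f_\infty|\le\delta\}.
$$

\begin{theorem}\label{anti}
There is a numerical constant $A$ with the following property. Let
$D=\sq(\HH)<\infty$ and $\eps\in(0,1)$. Suppose that (\ref{tol}) holds and that
$\sqrt n\ge AD^{27}\eps^{-6}$. Then for every $P$ and every $\delta\ge0$
$$
\E\,M(\delta)^2\,I\{M(\delta)\ge\eps\}\le AD^8\bigl(\delta+n^{-1/2}\bigr).
$$
\end{theorem}

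The next theorem is our main lower bound. It shows that {\it any} large nearly
orthogonal system makes bagging overfit, whatever exact base learner is used.

\begin{theorem}\label{lower}
Let $N=n^{80}$, and let $Q$ and $g_1,\dots,g_N\in\HH$ satisfy (\ref{orth}).
Suppose that on some set of $Q$-measure one, each function in $\HH$ coincides
with one of $\pm g_1,\dots,\pm g_N$. Let $X$ have law $Q$ and let $Y$ be an
independent symmetric sign. Then for every exact base learner and every
$n^3\le T\le\infty$, with probability at least $1-A/n$,
$$
\min_{i\le n}Y_if_T(X_i)\ge\frac1{200n}
\qquad\text{and}\qquad P\{yf_T(x)\le0\}\ge\frac12 .
$$
\end{theorem}

Define the {\it critical sample size} $n^*(\HH)$ as the least $n_0\ge1$ such that
$$
\PP\{|\gap(f_T)|\ge1/4\}\le1/4
$$
for all $n\ge n_0$, all $P$ and $T$, and all exact base learners over all
nonempty subclasses of $\HH$. We set $n^*(\HH)=\infty$ if there is no such $n_0$.

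\begin{corollary}\label{char}
For every class $\HH$,
$$
A^{-1}\sq(\HH)^{1/80}\le n^*(\HH)\le A\,\sq(\HH)^{54}.
$$
Consequently, the largest critical sample size among classes of VC-dimension at
most $V$ is $2^{\Theta(V)}$ as $V\to\infty$.
\end{corollary}

Indeed, the upper bound is Theorem \ref{upper}, because $\sq$ does not increase
on passing to a subclass. For the lower bound, if $n$ exceeds a numerical
constant and $n^{80}\le\sq(\HH)$, apply Theorem \ref{lower} to $n^{80}$ members
of a nearly orthogonal system. The last assertion follows from (\ref{vc}) and
from the example of $2^V$ orthogonal functions. By comparison, a single
classifier from $\HH$ needs only $O(V)$ examples.

\medskip
{\bf Example 1}. Let $\HH$ be the class of decision stumps in ${\mathbb R}^p$,
the base class in the experiments of \cite{KPL}. Up to sign, the stumps on one
coordinate form a chain, so at most five of them can belong to a system
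(\ref{orth}). Hence $\sq(\HH)\le5p$, and Theorem \ref{upper} is informative as
soon as $n$ exceeds a fixed power of $p$. Now let $p\ge N=n^{80}$ and let $Q$ be
uniform on $\{-1,1\}^{N-1}\times\{0\}^{p-N+1}$. On this set the stumps are
exactly $\pm1,\pm x_1,\dots,\pm x_{N-1}$. Thus Theorem \ref{lower} applies to the
full class of stumps. The gap of every voter is $O(\sqrt{\log n/n})$ with high
probability, and yet the gap of their majority vote is at least $1/2$.

\medskip
{\bf Example 2}. Let $\HH_0$ consist of the functions $[0,1]\to\{-1,1\}$ that are
constant except at one point at most. In a system (\ref{orth}) the exceptional
points are distinct, and those of any two functions have total mass at least
$1/4$. Hence $\sq(\HH_0)\le9$. This small class shows that the dependence on $n$
in Theorem \ref{upper} is the right one.

\begin{theorem}\label{toy}
Let $\HH=\HH_0$, let $X$ be uniform on $[0,1]$ and let $Y$ be an independent
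symmetric sign, so that every $f$ has generalization error at least $1/2$. Let
$n^3\le T\le\infty$.

(i) For even $n$, there is an exact base learner for which $f_T$ has training
error zero with probability at least $1/(6\sqrt n)$.

(ii) There is a base learner with tolerance $5\sqrt{\log n/n}$ for which $f_T$
has training error zero with probability at least $1-A/n$.
\end{theorem}

The training error is zero in Theorems \ref{lower} and \ref{toy}. These lower
bounds therefore also apply to inequalities that, like (\ref{kpl}), multiply the
empirical term by a constant.

\section{Proofs of the main results}

By (\ref{vc}) and Sauer's lemma, a class with $\sq(\HH)=D$ has at most
$(k+1)^{2D}$ restrictions to any $k$ points.

\medskip
{\bf Proof of Theorem \ref{upper}}. We deduce the result from Theorem \ref{anti}.
There is nothing to prove unless $\sqrt n\ge AD^{27}\eps^{-6}$. We take $A$ so
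large that Theorem \ref{anti} then applies with $\eps/4$ in place of $\eps$.

Suppose first that $T\le\sqrt n$. Averages of $T$ functions from $\HH$ have at
most $(n+1)^{2DT}$ restrictions to $n$ points. The Vapnik--Chervonenkis
inequality (\cite{DGL}, Theorem 12.5) gives
$$
\PP\{|\gap(f_T)|\ge\eps\}\le8(n+1)^{2D\sqrt n}e^{-n\eps^2/128}.
$$
Since $n\eps^2\ge A^{1/3}D^9n^{5/6}$, this is at most $8/n$ for large $A$.

Now let $T>\sqrt n$. We use the margin inequality of \cite{KP02} in the following
form. For fixed $\delta>0$, with probability at least $1-2e^{-n\eps^2/8}$, every
mixture $f$ of functions in $\HH$ satisfies
\begin{equation}\label{margin}
|\gap(f)|\le P_n\{|f|\le\delta\}+\frac C\delta\sqrt{\frac Dn}+\frac\eps4 .
\end{equation}
(Apply the bounded differences inequality, symmetrization and contraction to the
two ramp functions that fall from $1$ to $0$ on $[0,\delta]$ and on
$[-\delta,0]$. The Rademacher average of the mixtures equals that of $\HH$, which
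is at most $C\sqrt{D/n}$.) Choose $\delta=4C\eps^{-1}\sqrt{D/n}$. The exceptional
probability is at most $2/n$, so it is enough to show that
\begin{equation}\label{goal}
\PP\bigl\{P_n\{|f_T|\le\delta\}\ge\eps/2\bigr\}
\le CD^8\eps^{-2}\bigl(\delta+n^{-1/2}\bigr).
\end{equation}
For $T=\infty$ this follows from Theorem \ref{anti} and Markov's inequality.

For finite $T$, let $\pi(b)$ be the probability that an average of $T$
independent signs with mean $b$ lies in $[-\delta,\delta]$. The function $\pi$ is
even. Unless it is constant, it equals
$\PP\{k\le{\rm Bin}(T,p)\le T-k\}$ with $p=(1+b)/2$ and some $1\le k\le T/2$. The
derivative in $p$ is then a positive multiple of
$p^{k-1}(1-p)^{T-k}-p^{T-k}(1-p)^{k-1}$, so $\pi$ is nonincreasing on $[0,1]$.
Each binomial point probability has integral $1/(T+1)$ over $p\in[0,1]$, whence
$$
\int_0^1\pi(b)\,db\le\frac{\delta T+1}{T+1}\le\delta+n^{-1/2}.
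$$
Given the data, number the examples so that $b_l:=|f_\infty(X_l)|$ is
nondecreasing. Let $R$ count the indices $l>\eps n/4$ with $|f_T(X_l)|\le\delta$.
The event in (\ref{goal}) implies $R\ge\eps n/4$. Let $b(s)$ be the length of the
interval $\{b\in[0,1]:\pi(b)>s\}$. Then
\begin{align*}
\E^*R^2&\le\sum_{l,l'>\eps n/4}\min\{\pi(b_l),\pi(b_{l'})\}
=\int_0^1\bigl({\rm card}\{l>\eps n/4:\pi(b_l)>s\}\bigr)^2ds\\
&\le n^2\int_0^1M(b(s))^2\,I\{M(b(s))\ge\eps/4\}\,ds .
\end{align*}
Since $\int_0^1b(s)\,ds=\int_0^1\pi(b)\,db$, Theorem \ref{anti} gives
$\E R^2\le Cn^2D^8(\delta+n^{-1/2})$, and (\ref{goal}) follows.
\qed

Theorem \ref{anti} rests on two lemmas. The first says that bagging damps
interactions of high order. This effect is known in several forms (see
\cite{BS,Su}), and the short proof is in the spirit of the revealment bound of
Schramm and Steif \cite{SS}.

\begin{lemma}\label{damp}
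Let $n\ge2$ and let $\zeta_1,\dots,\zeta_n$ be independent random elements. Let
$\omega$, independent of them, consist of $n$ independent uniform draws from
$\{1,\dots,n\}$ and possibly of further randomness. Let $J$ be the set of indices
drawn. Suppose that for each $\omega$ the function $\varphi_\omega$ is bounded by
one and depends only on $(\zeta_j)_{j\in J}$. Then the Hoeffding decomposition
$F=\sum_{U\subset\{1,\dots,n\}}F_U$ of $F:=\E_\omega\varphi_\omega$ satisfies
$$
\sum_U(4/3)^{|U|}\,\E F_U^2\le\E\varphi_\omega^2 .
$$
\end{lemma}

{\bf Proof}. We have $\PP\{j\in J\}=1-(1-1/n)^n\le3/4$. For $j\notin U$,
redirecting the draws that hit $j$ uniformly to the other indices shows that
$\PP\{U\subset J\mid j\notin J\}\ge\PP\{U\subset J\}$. So the events
$\{U\subset J\}$ and $\{j\in J\}$ are negatively correlated, and by induction
$\PP\{U\subset J\}\le(3/4)^{|U|}$. The component $(\varphi_\omega)_U$ vanishes
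unless $U\subset J$. By the Cauchy--Schwarz inequality,
$F_U^2\le(3/4)^{|U|}\E_\omega(\varphi_\omega)_U^2$. Take expectations and sum
over $U$.
\qed

The second lemma is the only place in the proof of Theorem \ref{anti} where
minimization of the training error is used. It says that if a linear statistic of
the minimizer fluctuates under resampling, then its bagged value has to react to
the deletion of single examples.

Put $m=n+1$. For $u,v\in{\mathbb R}^m$ write $\ip uv=m^{-1}\sum_iu_iv_i$,
$\|u\|^2=\ip uu$ and $\bar u=m^{-1}\sum_iu_i$. Call $u$ {\it centered} if
$\bar u=0$. Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,m\}$.
Let $O_i$ be the event that $i$ is not drawn, so that
$q:=\PP(O_i)=(1-1/m)^{m-1}\ge1/e$. For a bounded random variable $W$ define the
vector $\nabla W$ by
$$
(\nabla W)_i:=\E(W\mid O_i)-\E W=q^{-1}\Cov(W,I_{O_i}).
$$
If $g$ is centered and $\|g\|\le1$, then
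$\Var(\sum_ig_iI_{O_i})=(q-\PP(O_1\cap O_2))\sum_ig_i^2\le qm$. Writing $\sd$ for
the standard deviation, we get
\begin{equation}\label{stab}
\sqrt n\,|\ip g{\nabla W}|\le2\,\sd(W).
\end{equation}
This is essentially the stability inequality of \cite{SBW}. The lemma is a
reverse inequality.

\begin{lemma}\label{react}
Let $D\ge1$ and $\tau\sqrt n\le1$. Let ${\cal V}\subset\{0,1\}^m$ satisfy
$\log{\rm card}({\cal V})\le\Lambda:=2D\log(n+2)$, and put
$L(v)=\sum_{r=1}^nv_{I_r}$. Let $\hat v$ be a random element of ${\cal V}$ with
$L(\hat v)\le\min_{\cal V}L+\tau n$. For a fixed vector $a$ with $\|a\|\le1$, put
$W=\ip a{\hat v}$ and $g_i=a_i-\bar a$. Then
$$
\sqrt n\,\ip g{\nabla W}\ge\tfrac18\Var(W)-C\eta,\qquad
\eta:=\sqrt D\,n^{-1/12}+(\tau\sqrt n)^{1/3}.
$$
\end{lemma}

{\bf Proof}. We prove the inequality for exponential weights and then compare
these with $\hat v$. Smoothing of this kind is standard in the study of random
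optimization problems; see \cite{Chatterjee}.

{\it Step 1}. For centered $u$ put $s_u(v)=\ip uv$. Subtracting $1/2$ from each
$v_i$ shows that $|s_u|\le\|u\|/2$ on ${\cal V}$. Note that $g$ is centered and
$\|g\|\le1$. Let $\beta=n^{-3/10}$. For a fixed real $t$, let $\nu_t$ be the
probability measure on ${\cal V}$ with weights proportional to
$$
\exp\{-\beta(L(v)-ts_g(v))\}.
$$
Let $\nu_t^r$ be the same measure with the term $v_{I_r}$ left out of $L$. Define
an operator $\Sigma_r$ on centered vectors by
$$
(\Sigma_ru)_i=\Cov_{\nu_t^r}(s_u,\,v_i-\bar v).
$$
It does not depend on $I_r$. It is symmetric and nonnegative definite, because
$\ip{u'}{\Sigma_ru}=\Cov_{\nu_t^r}(s_u,s_{u'})$.

Let $x,y$ be functions ${\cal V}\to[-1,1]$, and tilt a probability measure on
${\cal V}$ by $e^{\theta y}$. The derivative in $\theta$ of the mean of $s_u$ is
$\Cov(s_u,y)$. The derivative of $\Cov(s_u,x)$ is a mixed third central moment,
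so
\begin{equation}\label{third}
\Bigl|\frac d{d\theta}\Cov(s_u,x)\Bigr|\le\|u\|\,\sd(x)\,\sd(y)\le\|u\| .
\end{equation}
Taylor's formula now gives
\begin{equation}\label{taylor}
\nu_t(s_u)=(\text{a term free of }I_r)-\beta(\Sigma_ru)_{I_r}+{\rm rem},
\qquad|{\rm rem}|\le\beta^2\|u\|/2 .
\end{equation}

{\it Step 2}. Let $\E_r$ denote expectation given $I_1,\dots,I_{r-1}$. Put
$B_r=\beta\E_r\Sigma_r$. By symmetry, $\E B_r$ equals the nonrandom operator
$B_1$. Let $d_r(u)$ be the centered vector with entries
$\E_r(\nu_t(s_u)\mid I_r=i)-\E_r\nu_t(s_u)$. By (\ref{taylor}),
$$
\|d_r(u)+B_ru\|\le\beta^2\|u\| .
$$
Under $\E_r$, the variable $\nu_t(s_u)$ is a symmetric function of $n-r+1$
independent draws. Its first-order Hoeffding components are orthogonal and each
has variance $\|d_r(u)\|^2$. Hence $(n-r+1)\|d_r(u)\|^2\le\|u\|^2$. Since
$\beta^2\le n^{-1/2}$, we obtain, for every $t$,
\begin{equation}\label{op}
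\|B_r\|_{\rm op}\le2(n-r+1)^{-1/2}.
\end{equation}
Take $t=0$ and put $\sigma=\nu_0(s_g)$. As $B_r$ is nonnegative definite,
$\|B_rg\|^2\le\|B_r\|_{\rm op}\ip{B_rg}g$. Summing the variances of the
martingale differences of $\sigma$, we get
\begin{equation}\label{var}
\Var(\sigma)=\sum_{r=1}^n\E\|d_r(g)\|^2
\le2\sum_{r=1}^n\E\|B_rg\|^2+2n\beta^4
\le8\sqrt n\,\ip{B_1g}g+2n^{-1/5}.
\end{equation}

{\it Step 3}. Keep $t=0$ and fix $i$. We pass to the conditional law given $O_i$
one draw at a time, by redirecting $I_r$ to a uniform index other than $i$
whenever $I_r=i$. This adds $(\mu-\delta_i)/n$ to the uniform law $\mu$ of the
$r$-th draw, where $\delta_i$ is the unit mass at $i$. By (\ref{taylor}), the
$r$-th step changes the mean of $\sigma$ by
$n^{-1}\beta\E(\tilde\Sigma_rg)_i$, up to an error of at most $\beta^2/n$. Here
$\tilde\Sigma_r$ is $\Sigma_r$ computed after the earlier redirections. Their
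expected number is at most one, and by (\ref{third}) each of them changes
$(\Sigma_rg)_i$ by at most $\beta$. Summing over $r$ gives
$|(\nabla\sigma)_i-(B_1g)_i|\le2\beta^2$. Together with (\ref{var}), this yields
\begin{equation}\label{soft}
\sqrt n\,\ip g{\nabla\sigma}\ge\tfrac18\Var(\sigma)-3n^{-1/10}.
\end{equation}

{\it Step 4}. We show that $\sd(W-\sigma)\le C\eta$. This is a quantitative
relative of the theorem of Caponnetto and Rakhlin \cite{CR} that almost
minimizers are close to one another. Put
$$
\Phi(t)=\beta^{-1}\log\sum_{v\in{\cal V}}e^{-\beta(L(v)-ts_g(v))}.
$$
Then $\Phi'(0)=\sigma$ and $\Phi''(t)=\beta\Var_{\nu_t}(s_g)$. The density of
$\nu_t$ with respect to $\nu_t^1$ is at most $e^\beta\le3$, so (\ref{op}) with
$r=1$ gives $\E\Phi''(t)\le6/\sqrt n$. Hence the nonnegative variable
$\Psi(t)=\Phi(t)-\Phi(0)-t\sigma$ has mean at most $3t^2/\sqrt n$.

Let $k=\tau n+\Lambda/\beta$. Since $\Phi(0)\le-\min L+\Lambda/\beta$ and
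$\Phi(t)\ge-L(\hat v)+ts_g(\hat v)$, we have
$$
t\,(s_g(\hat v)-\sigma)\le k+\Psi(t)\qquad\text{for all }t .
$$
If $|s_g(\hat v)-\sigma|\ge x>0$, then $\Psi(t)\ge k$ for one of $t=\pm2k/x$. By
Markov's inequality this has probability at most $\kappa/x^2$, where
$\kappa=24k/\sqrt n=24(\tau\sqrt n+\Lambda n^{-1/5})$. As
$|s_g(\hat v)-\sigma|\le1$,
$$
\E(s_g(\hat v)-\sigma)^2\le\int_0^1\min(1,\kappa/y)\,dy
\le\int_0^1(\kappa/y)^{9/10}dy=10\kappa^{9/10}\le C\eta^2 .
$$
Next, $W-s_g(\hat v)$ is $\bar a$ times the average of the entries of $\hat v$,
and $|\bar a|\le1$. That average lies within
$\tau+2\max_{\cal V}|L(v)/n-\bar v|$ of the constant $\min_{\cal V}\bar v$. By
Hoeffding's inequality and a union bound, its standard deviation is at most
$\tau+C\sqrt{\Lambda/n}\le C\eta$. Thus $\sd(W-\sigma)\le C\eta$.

Since $|W|\le1$, it follows that $\Var(\sigma)\ge\Var(W)-C\eta$. It remains to
combine (\ref{soft}) with (\ref{stab}) applied to $W-\sigma$.
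\qed

{\bf Proof of Theorem \ref{anti}}. The left side is nondecreasing in $\delta$ and
is at most one. So we may assume that $n^{-1/2}\le\delta\le(D+1)^{-2}$.

Add an independent example $Z_m$, where $m=n+1$. For $l,i\le m$, let $p_{li}$ be
the probability, given $Z_1,\dots,Z_m$, that $Z_l$ is misclassified when the base
learner is run on a bootstrap sample from the $n$ examples other than $Z_i$. Then
$Y_lf_\infty(X_l)=1-2p_{lm}$. Put
$$
{\cal K}=\{l\le n:|f_\infty(X_l)|\le\delta\},\qquad x_{li}=p_{li}-p_{lm},\qquad
\Gamma=\frac1m\sum_{l\in{\cal K}}\sum_{i=1}^m\min(x_{li}^2,\delta|x_{li}|).
$$
We show that $\E\Gamma\le15\delta$, and that $\Gamma\ge cD^{-8}M(\delta)^2$
whenever $M(\delta)\ge\eps$. These two facts imply the theorem.

{\it Step 1}. Let $\psi(p)$ be $p-1/2$ truncated to $[-2\delta,2\delta]$. The
product $(\psi(p_{li})-\psi(p_{lm}))x_{li}$ is always nonnegative. For
$l\in{\cal K}$ it is at least $\min(x_{li}^2,\delta|x_{li}|)$.

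Fix $l\le n$ and condition on $Z_l$. Lemma \ref{damp} applies to $F=p_{lm}$ as a
function of $Z_1,\dots,Z_n$. For $i\ne l,m$, the variable $p_{li}$ is $F$ with
$Z_i$ replaced by its independent copy $Z_m$. By exchangeability,
$$
\sum_{i\ne l,m}\E(\psi(p_{li})-\psi(F))(p_{li}-F)
=2\sum_{i\ne l,m}\E\,\psi(F)(F-p_{li})
=2\,\E\,\psi(F)\sum_U|U|F_U .
$$
Since $k^2\le7(4/3)^k$ for all integers $k\ge0$, the lemma bounds this by
$4\sqrt7\,\delta\le11\delta$. The term with $i=l$ is at most $4\delta$, and the
term with $i=m$ is zero. Hence $\E\Gamma\le15\delta$.

{\it Step 2}. From now on $Z_1,\dots,Z_m$ are fixed and $M(\delta)\ge\eps$. Let
$Q$ be the empirical measure of $(X_l)_{l\in{\cal K}}$. By the definition of $D$,
among $D+1$ independent copies of $h_1$ there are always two with
$|Q(hh')|>1/(D+1)$. So two independent copies satisfy
$$
\E^*\bigl(Q(hh')\bigr)^2\ge\binom{D+1}2^{-1}(D+1)^{-2}\ge2(D+1)^{-4}.
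$$
Fix a value of $h'$ for which this bound holds with only $h$ random. By the
definition of ${\cal K}$, $|\E^*Q(hh')|=|Q(f_\infty h')|\le\delta\le(D+1)^{-2}$.
Therefore
\begin{equation}\label{fluct}
\Var^*\bigl(Q(h_1h')\bigr)\ge(D+1)^{-4}.
\end{equation}

{\it Step 3}. Let $\rho={\rm card}({\cal K})/m\ge M(\delta)/2$. Put
$a_l=\rho^{-1/2}Y_lh'(X_l)$ for $l\in{\cal K}$ and $a_l=0$ otherwise, so that
$\|a\|=1$. Let ${\cal V}$ be the set of error vectors
$(I\{h(X_i)\ne Y_i\})_{i\le m}$ with $h\in\HH$. Let $\hat h$ be the output of the
base learner on $Z_{I_1},\dots,Z_{I_n}$ and let $\hat v$ be its error vector. In
the notation of Lemma \ref{react},
$$
W={\rm const}-\tfrac12\sqrt\rho\;Q(\hat hh').
$$
Given $O_m$, the function $\hat h$ has the law of $h_1$. So (\ref{fluct}) gives
$\Var(W)\ge q\Var(W\mid O_m)\ge c\rho D^{-4}$. The assumptions of the theorem
give $\eta\le(A^{-1/6}+A^{-1/3})\eps D^{-4}$, and $\eps\le2\rho$. For large $A$,
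Lemma \ref{react} therefore provides a numerical constant $c_0\in(0,1]$ such that
$$
\ip g{\nabla W}\ge4\rho\lambda,\qquad
\lambda:=\frac{c_0}{D^4\sqrt n}\le\delta .
$$

On the other hand, $\E(W\mid O_i)=m^{-1}\sum_la_lp_{li}$. As $g$ is centered,
$$
\ip g{\nabla W}=\frac1{m^2}\sum_{l\in{\cal K}}\sum_{i=1}^ma_lg_ix_{li}.
$$
Here $|a_lg_i|\le2/\rho$ and $m^{-2}\sum_{l,i}|a_lg_i|\le2\rho$. Since
$\lambda\le\delta$, every real $x$ satisfies
$|x|\le\lambda+\lambda^{-1}\min(x^2,\delta|x|)$. Consequently
$$
4\rho\lambda\le2\rho\lambda+\frac{2\Gamma}{\rho m\lambda},
$$
which means that $\Gamma\ge\rho^2m\lambda^2\ge cD^{-8}M(\delta)^2$.
\qed

{\bf Proof of Theorem \ref{lower}}. Since $Y$ is a symmetric sign independent of
$X$, every $f$ has generalization error at least $1/2$. We may assume that $n$ is
large, and we identify $\HH$ with a subset of $\{\pm g_1,\dots,\pm g_N\}$. We
will show that the vote at $X_i$ is almost exactly tied when $Z_i$ is withheld,
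and that $Z_i$ itself then decides it.

Fix $i\le n$. Let $\omega$ be the randomness of one bootstrap run, $w_l$ the
number of times $l$ is drawn, $J=\{l:w_l>0\}$, and $\hat h$ the output. Let
$L_i(h)$ be the number of mistakes of $h$ on the bootstrap sample with the copies
of $Z_i$ deleted. Define $\tilde h=\hat h$ if $w_i=0$. If $w_i>0$, let $\tilde h$
be the first minimizer of $L_i$ in a fixed ordering of $\HH$. In both cases
$\tilde h$ minimizes $L_i$ and does not depend on $Z_i$.

{\it Step 1}. We claim that two independent runs on the same data satisfy
\begin{equation}\label{overlap}
\PP\{\tilde h=\pm\tilde h'\}\le Cn^{-4}.
\end{equation}
Let $\mu$ be the uniform measure on $\{-1,1\}^n$ and put
$\xi_j=(Y_lg_j(X_l))_{l\le n}$. Each $\xi_j$ has law $\mu$. For $j\ne k$, a
coordinate of the pair $(\xi_j,\xi_k)$ equals $(x,y)$ with probability
$(1+xyQ(g_jg_k))/4$. So this pair has density at most $(1+1/N)^n\le1+2n/N$ with
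respect to $\mu\times\mu$.

Put $\ell_\omega(\xi)=\sum_{l\ne i}w_l\xi(l)$ and $b=n^4/N=n^{-76}$. Let
$t_\omega$ be the largest $t$ with $\mu\{\ell_\omega\ge t\}\ge b$, and let
$B_\omega=\{\ell_\omega\ge t_\omega\}$. Then $\mu\{\ell_\omega>t_\omega\}<b$. A
point of $B_\omega$ either maximizes $\ell_\omega$ or is moved into
$\{\ell_\omega>t_\omega\}$ by changing one coordinate. Hence
$$
b\le\mu(B_\omega)\le nb+2^{1-|J|}.
$$
Now $\E2^{-|J|}$ is the probability that all $n$ draws hit positive coordinates
of an independent vector with law $\mu$. This is at most $(3/4)^n+e^{-n/8}$.
Therefore $\E\mu(B_\omega)\le2nb$ for large $n$.

Given $\omega$, apply Chebyshev's inequality to the number of $j$ with
$\xi_j\in B_\omega$. The probability that there is no such $j$ is at most
$1/(Nb)+2n/N\le2n^{-4}$. Minimizing $L_i$ means maximizing $\ell_\omega$. So if
there is such a $j$, then $\tilde h=\pm g_k$ implies
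$\xi_k\in B_\omega\cup(-B_\omega)$. With
$F(\xi)=\PP_\omega\{\xi\in B_\omega\cup(-B_\omega)\}$, we obtain
$$
\PP\{\tilde h=\pm\tilde h'\}\le4n^{-4}+N\mu(F^2).
$$

We have $\mu(F)\le4nb$, and membership in $B_\omega\cup(-B_\omega)$ depends only
on the coordinates in $J$. Bonami's inequality \cite{Bonami} states that
$\|F\|_{L_p(\mu)}^2\le\sum_U(p-1)^{|U|}\mu(F_U^2)$ for $p\ge2$. With $p=7/3$,
Lemma \ref{damp} gives $\mu(F^{7/3})\le(4nb)^{7/6}$. By H\"older's inequality,
$$
\mu(F^2)\le\mu(F)^{1/4}\mu(F^{7/3})^{3/4}\le(4n^{-75})^{9/8}\le Cn^{-84}.
$$
This proves (\ref{overlap}).

{\it Step 2}. Put $\tilde f=\E^*\tilde h$ and
$\tilde f_3=\E^*(\tilde h\mid w_i=3)$. Neither depends on $Z_i$. By (\ref{orth})
and (\ref{overlap}),
$$
\E\tilde f(X_i)^2=\E\,Q(\tilde h\tilde h')
\le\PP\{\tilde h=\pm\tilde h'\}+1/N\le Cn^{-4}.
$$
The probability that $w_i=3$ tends to $1/(6e)$, so it exceeds $1/20$ for large
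$n$. The same bound thus holds for $\tilde f_3$, with a larger $C$. By
Chebyshev's inequality, outside an event of probability $Cn^{-2}$,
\begin{equation}\label{tied}
|\tilde f(X_i)|\le\frac1{100n}\qquad\text{and}\qquad
|\tilde f_3(X_i)|\le\frac1{100n}.
\end{equation}

{\it Step 3}. Fix data satisfying (\ref{tied}). Call $h$ {\it right} if
$h(X_i)=Y_i$ and {\it wrong} otherwise. By (\ref{tied}), both kinds occur in
$\HH$. Put
$$
G=\min_{h\text{ right}}L_i(h)-\min_{h\text{ wrong}}L_i(h).
$$
If $\tilde h$ is right, then $G\le0$. If $G<w_i$, then every minimizer on the
full bootstrap sample is right. Since also $\tilde h=\hat h$ when $w_i=0$, we
have in all cases
\begin{equation}\label{gain}
Y_i\hat h(X_i)\ge Y_i\tilde h(X_i)
+2I\{w_i=3,\ \tilde h\text{ is wrong},\ G\le2\}.
\end{equation}

Given $w_i=3$, both $\tilde h$ and $G$ are functions of the other $n-3$ draws,
which are independent and uniform on the indices other than $i$. Take two
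independent sequences of such draws. By (\ref{tied}), with probability at least
$1/5$ the first makes $\tilde h$ wrong and the second makes it right. Pass from
the first to the second by changing one draw at a time. On this event, some
sequence along the way makes $\tilde h$ wrong while the next makes it right. One
change alters $G$ by at most $2$, so $G\le2$ at that sequence. All the sequences
along the way have the same law, and a union bound gives
$$
\PP^*\{\tilde h\text{ is wrong},\ G\le2\mid w_i=3\}\ge\frac1{5n}.
$$
Taking $\E^*$ in (\ref{gain}), we get
$$
Y_if_\infty(X_i)\ge-\frac1{100n}+2\cdot\frac1{20}\cdot\frac1{5n}=\frac1{100n}.
$$
With probability at least $1-C/n$ this holds for all $i$. Finally, for finite
$T\ge n^3$, Hoeffding's inequality shows that
$\max_i|f_T(X_i)-f_\infty(X_i)|\le1/(200n)$ with probability at least
$1-2ne^{-cn}$.
\qed

\section{Some examples with learning algorithms}

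\subsection{Two base learners for a toy problem}

{\bf Proof of Theorem \ref{toy}}. Almost surely the $X_i$ are distinct. It is
therefore enough to describe the learners on inputs in which equal instances
carry equal labels; on other inputs they return any exact minimizer.

For a sign $\sigma$, choose uniformly one of the most frequent input instances
among those labeled $-\sigma$. Let $h^\sigma$ equal $-\sigma$ at this point and
$\sigma$ elsewhere. If the label $-\sigma$ does not occur, let
$h^\sigma\equiv\sigma$. The better of $h^{+1}$ and $h^{-1}$ is an exact minimizer
over $\HH_0$. For each $i\le n$,
\begin{equation}\label{flip}
Y_ih^\sigma(X_i)=\sigma Y_i+2I\{X_i\text{ is the exceptional point of }h^\sigma\}.
\end{equation}

(i) The first learner returns the better of the two functions and breaks a tie by
a fair coin. With probability $\binom n{n/2}2^{-n}\ge(2n)^{-1/2}$, exactly half
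of the labels are positive. In that case, by symmetry, the selected sign has
$\E^*\sigma=0$, and all the $X_i$ are equally likely to be exceptional. There is
an exceptional point whenever both labels are drawn, which has probability at
least $1/2$. So (\ref{flip}) gives $Y_if_\infty(X_i)\ge1/n$ for all $i$. By
Hoeffding's inequality, $f_T$ then has training error zero with conditional
probability at least $1-ne^{-n/2}\ge1-2/e$. It remains to note that
$(1-2/e)/\sqrt2>1/6$.

(ii) We may assume that $n$ is large. The second learner chooses $\sigma$ by a
fair coin. It returns $h^\sigma$ if the tolerance allows this, and the exact
minimizer $h^{-\sigma}$ otherwise. In terms of the bootstrap multiplicities
$w_l$, the numbers of mistakes of the two functions differ by at most
$|\sum_lw_lY_l|+\max_lw_l$.

With probability at least $1-2n^{-2}$ we have $|\sum_lY_l|\le2\sqrt{n\log n}$.
For such data, Hoeffding's inequality gives
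$\PP^*\{|\sum_lw_lY_l|>4\sqrt{n\log n}\}\le2n^{-2}$. Also
$\PP^*\{\max_lw_l\ge\sqrt n\}\le n/\lceil\sqrt n\,\rceil!\le n^{-2}$. So the coin
is overruled with conditional probability at most $3n^{-2}$.

The coin shows $-Y_i$ with probability $1/2$, and the label $Y_i$ is drawn with
probability at least $1/2$. By symmetry among the examples with this label, $X_i$
is the exceptional point of $h^\sigma$ with probability at least $1/(4n)$. Now
(\ref{flip}) gives $Y_if_\infty(X_i)\ge1/(2n)-6n^{-2}\ge1/(4n)$ for all $i$. By
Hoeffding's inequality, $f_T$ has training error zero with conditional
probability at least $1-ne^{-n/32}$.
\qed

\subsection{Towards sharp exponents}

Our results fix the order in $n$ of the worst-case probability of a given small
gap, and they fix the critical sample size up to a polynomial. They do not give
the best powers of $D$ and $\eps$, and the powers we obtain are far too large for
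numerical use. In particular, for a fixed class Theorem \ref{upper} bounds the
typical gap only by $O(n^{-1/12})$, and we know of no example in which it is of
larger order than $n^{-1/2}$. The tolerances in (\ref{tol}) and in Theorem
\ref{toy}(ii) differ by a factor of order $\sqrt{\log n}$. Finally, the lower
bound in Corollary \ref{char} passes to a subclass of $\HH$. Example 1 shows that
this is unnecessary for decision stumps, but we do not know whether it can always
be avoided.

\end{document}
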